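# On the Sample Complexity of Discarding Null Singular Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a matrix is known to have rank $k$, truncating its noisy estimate to rank $k$ seems certain to reduce the error. In this paper, we show that it can increase the error, and we determine how many samples make truncation safe. For an $m_1\times m_2$ matrix $A$ observed $n$ times in standard complex Gaussian noise, we prove that truncation lowers the mean square error by at least $(m_1-k)(m_2-k)(n-3\|A^+\|_{\mathrm F}^2)/n^2$, where $A^+$ is the pseudoinverse. The bound holds for all dimensions, ranks and sample sizes, and for fixed $A$ it is exact up to a term exponentially small in $n$. Thus $3\|A^+\|_{\mathrm F}^2$ samples suffice, and the constant 3 is optimal. Moreover, for large real or complex matrices we establish a sharp transition at aspect ratio 5. Above it, truncation is beneficial with probability tending to one for every rank, signal and sample size. Below it, there are signals for which truncation is first beneficial, then harmful, and then beneficial again as $n$ grows. Finally, the results are applied to channel state estimation.**

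## I. Introduction

Truncating the singular value decomposition (SVD) is a standard way to denoise a nearly low-rank matrix, such as the channel matrix of a MIMO system. Xu, Wang and Huang [1] compared the mean $\hat A$ of $n$ noisy copies of $A$ with its rank-$k$ truncation $\hat A_k$. They showed that truncation stops being beneficial when $n$ reaches the order $\eta^{-2}$, where $\eta$ is the size of the discarded singular values. However, their guarantee that truncation is beneficial [1, Thm. 7, Prop. 8] also needs a *lower* bound on $n$, expressed through the unspecified radius of validity of a perturbation expansion. This condition looks like an artifact of the proof, since more noise should only favor the smaller model. It leads to the following question: if the discarded modes are exactly zero, can discarding them be harmful, and how many samples rule this out?

Existing analyses do not decide the question. Non-asymptotic bounds for reduced-rank estimators [2] lose a constant factor in the leading term. The perturbation bounds of [3] have the correct leading term, but their remainder involves the Frobenius norm of the entire noise matrix. The all-order expansions of [4] hold within a radius that depends on the noise realization, and the degrees-of-freedom formulas of [5], [6] give the risk only as an unevaluated expectation. The closest results are those of Shabalin and Nobel [7] and Gavish and Donoho [8]. For fixed $k$ and growing dimensions, they show that a detectable mode with squared singular value $\alpha$ asymptotically contributes $(m_1+m_2)/n+3m_1m_2/(n^2\alpha)$ to the error. In that regime, truncation is always beneficial.

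In this paper, we prove that for complex Gaussian noise and every $A$ of rank $k$,

$$\mathbb E\|\hat A_k-A\|_{\mathrm F}^2\le\frac{k(m_1+m_2-k)}{n}+\frac{3(m_1-k)(m_2-k)}{n^2}\|A^+\|_{\mathrm F}^2. \tag{1}$$

No assumption is made on the rank or the signal strength, and the expansion of the risk in powers of $1/n$ has no further terms. We then show that the resulting threshold $n=3\|A^+\|_{\mathrm F}^2$ is attained, so the lower bound on $n$ in [1] cannot be removed. Specifically, for both real and complex noise, truncation can be harmful with probability tending to one if $m_2/m_1\to\rho\in(1,5)$, and it cannot if $\rho>5$. Finally, we extend (1) to nearly low-rank channels.

## II. Preliminaries and Definitions

Let $1\le k<m_1\le m_2$, and let $A$ be a real or complex $m_1\times m_2$ matrix. The sample mean is

$$\hat A=A+\sqrt t\,Z,\qquad t\triangleq1/n,$$

where $Z$ has i.i.d. $\mathcal N(0,1)$ or $\mathcal{CN}(0,1)$ entries, respectively. Let $\alpha_1\ge\dots\ge\alpha_{m_1}$ and $x_1>\dots>x_{m_1}$ be the eigenvalues of $AA^*$ and $\hat A\hat A^*$, and define

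$$r\triangleq m_1-k,\qquad \nu\triangleq m_2-m_1,\qquad D\triangleq(m_1-k)(m_2-k),\qquad h\triangleq\sum_{i\le k}\alpha_i^{-1}.$$

If $A$ has rank $k$, then $h=\|A^+\|_{\mathrm F}^2$. As in [1], we study

$$\Delta\triangleq\|\hat A-A\|_{\mathrm F}^2-\|\hat A_k-A\|_{\mathrm F}^2,\qquad p_n\triangleq\mathbb P\{\Delta>0\}.$$

We treat $t$ as a continuous parameter. Replacing $(A,t)$ by $(\lambda A,\lambda^2t)$ leaves $p_n$, $n\Delta$ and $n/h$ unchanged.

For fixed $Z$, let $\Phi(t)\triangleq\sum_{j>k}x_j$. With $\boldsymbol u_j,\boldsymbol v_j$ denoting the singular vectors of $\hat A$, let $b_j\triangleq\sqrt{x_j}\operatorname{Re}(\boldsymbol u_j^*A\boldsymbol v_j)$. Since $t\,\mathrm dx_j/\mathrm dt=x_j-b_j$, expanding the squares gives, almost surely,

$$\Delta=\sum_{j>k}(x_j-2b_j)=2t\Phi'(t)-\Phi(t). \tag{2}$$

Moreover, $\Phi(t)$ is the minimum of $\|P\hat A\|_{\mathrm F}^2$ over orthogonal projections $P$ of rank $r$. Using the minimizer at level $t$ as a trial projection at level $\epsilon^2t$, we obtain

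$$\Phi(\epsilon^2t)\le\epsilon\Phi(t)+(\epsilon-1)\Delta+(\epsilon-1)^2rt\|Z\|_{\mathrm s}^2,\qquad\epsilon>0, \tag{3}$$

where $\|\cdot\|_{\mathrm s}$ is the spectral norm. If $A$ has rank at most $k$, then $x_{k+1}\le t\|Z\|_{\mathrm s}^2$, and hence

$$|\Delta|\le3rt\|Z\|_{\mathrm s}^2. \tag{4}$$

For large matrices with $\nu>0$, we use known facts on the information-plus-noise model [9], [10, Thms. 1 and 2]. The *$L$-fold model* has signal $A\otimes I_L$, complex noise of variance $t/L$, and truncation rank $kL$. As $L\to\infty$, its eigenvalue counting measure divided by $L$ converges to a compactly supported measure $\mu_t$ of mass $m_1$ with a continuous density. The function $g(x)\triangleq t\int(x-x')^{-1}\mu_t(\mathrm dx')$ extends continuously from the upper half-plane to $\mathbb R$, and away from the edges of the support it satisfies

$$g=t\sum_{i=1}^{m_1}g_i,\qquad g_i\triangleq\Big(\omega-\frac{\alpha_i}{1-g}\Big)^{-1},\qquad\omega\triangleq x(1-g)-t\nu. \tag{5}$$

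We write $\mu_t^\perp$ for the restriction of $\mu_t$ to the shortest interval $[0,x_*]$ of mass $r$, and set $f^\circ(t)\triangleq\int x\,\mathrm d\mu_t^\perp$.

We say that a sequence of models is *regular* if $m_1\to\infty$, $m_2/m_1\to\rho\in(1,\infty)$, $tm_1$ has a finite positive limit, and $\|A\|_{\mathrm s}$ is bounded. For such sequences, the supports of $\mu_t$ are uniformly bounded, and $\mu_t/m_1$ approximates the empirical eigenvalue distribution for either type of noise. For complex noise and fixed $\varphi\in C_c^\infty(\mathbb R)$, we have the finer estimate [10, Lemma 4]

$$\mathbb E\sum_j\varphi(x_j)=\int\varphi\,\mathrm d\mu_t+O(1/m_1). \tag{6}$$

As noted in [10], the rank and multiplicity conventions of that paper are not needed for this estimate.

## III. The Spectral Analysis

### A. Finite Dimensions

For $j>k$, define

$$S_j\triangleq\sum_{i\le k}\frac{x_j}{x_i-x_j},\qquad S\triangleq\sum_{j>k}S_j.$$

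The quantity $S$ appears in the degrees-of-freedom formulas of [5], [6]. It also appears in a bound of O'Donnell and Wright [11, Thm. 1.13] on the expected row lengths of a random Young diagram. We need a related bound for each fixed diagram. Its monotonicity step is a case of the Schur monotonicity lemma of Khare and Tao [12]. Since we also need a conditional version, we derive that step from the FKG inequality on tableaux (cf. [13]).

**Lemma 1.** *Fix $x_1>\dots>x_{m_1}>0$ and a partition $\kappa$ with at most $m_1$ parts. Let $N_j\triangleq x_j\partial_j\log s_\kappa(x)$, where $s_\kappa$ is the Schur polynomial. Then*

$$\sum_{j>k}N_j\le S+\sum_{j>k}\kappa_j. \tag{7}$$

*If $\kappa_{k+1}=0$, then $N_j\le S_j$ for each $j>k$, and*

$$S-\sum_{j>k}N_j\le\mathbb E\big[M\,\mathbb 1\{M>\kappa_k\}\big], \tag{8}$$

*where $M$ is a sum of independent geometric variables on $\{0,1,\dots\}$ with ratios $x_j/x_i$, $i\le k<j$.*

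*Proof.* Draw a semistandard tableau of shape $\kappa$ with probability proportional to its monomial in $x$. Then $N_j$ is the expected number of letters $j$. Call the letters exceeding $k$ *large*.

Let $\kappa^L\triangleq(\kappa_1+L,\dots,\kappa_k+L)$. In the bialternant formula for $s_{\kappa^L}$, expand the numerator along the $k$ largest exponents. As $L\to\infty$, the minor in $x_1,\dots,x_k$ dominates, so

$$\frac{s_{\kappa^L}(x_1,\dots,x_{m_1})}{s_{\kappa^L}(x_1,\dots,x_k)}\longrightarrow\prod_{i\le k<j}\Big(1-\frac{x_j}{x_i}\Big)^{-1}. \tag{9}$$

The convergence is locally uniform for distinct complex $x_{k+1},\dots,x_{m_1}$ of modulus less than $x_k$. Hence, for the shape $\kappa^L$, the expected number of letters $j>k$ tends to $S_j$.

The tableaux of shape $\kappa^L$ form a distributive lattice under the entrywise order, and their weights are log-modular. By the FKG inequality, conditioning on a decreasing event cannot raise the mean of an increasing function. Let $E$ be the decreasing event that each of the first $L$ columns is $(1,\dots,k)^{\mathrm T}$. Given $E$, the other columns form a random tableau of shape $(\kappa_1,\dots,\kappa_k)$.

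Suppose that $\kappa_{k+1}=0$. By the symmetry of Schur polynomials, we may assign the weight $x_j$ to the largest letter, whose count is an increasing function. Conditioning on $E$ and letting $L\to\infty$ gives $N_j\le S_j$.

For general $\kappa$, condition on the rows below row $k$. This only places upper bounds on entries of row $k$, which is again a decreasing event. The top $k$ rows therefore contain at most $S$ large letters on average, and (7) follows.

To obtain (8), multiply $x_{k+1},\dots,x_{m_1}$ by $\theta$. Let $\gamma_l$ be the coefficient of $\theta^l$ in $s_\kappa(x)/s_\kappa(x_1,\dots,x_k)$, and let $\gamma_l^\infty$ be that of the right side of (9). A tableau outside $E$ has a large letter in cell $(k,L)$, and thus has more than $\kappa_k$ large letters. Hence $\gamma_l\le\gamma_l^\infty$, with equality for $l\le\kappa_k$. It follows that

$$\sum_{j>k}N_j=\frac{\sum_ll\gamma_l}{\sum_l\gamma_l}\ge\frac{\sum_{l\le\kappa_k}l\gamma_l^\infty}{\sum_l\gamma_l^\infty}=\mathbb E\big[M\,\mathbb 1\{M\le\kappa_k\}\big].$$

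Since $\mathbb EM=S$, we obtain (8). □

We now apply Lemma 1 to $f(t)\triangleq\mathbb E\Phi(t)$ and $B(t)\triangleq\mathbb E\sum_{j>k}b_j$. By (2), these satisfy $\mathbb E\Delta=f-2B$ and $tf'=f-B$.

**Lemma 2.** *For complex noise and arbitrary $A$, we have $B\ge0$,*

$$f-B=t(D-2\,\mathbb ES), \tag{10}$$

*and*

$$f+B\le Dt+2\sum_{j>k}\alpha_j. \tag{11}$$

*If $A$ has rank at most $k$, then $\mathbb E[b_j\mid x]\le tS_j$ for each $j>k$.*

*Proof.* The density of $x$ is proportional to

$$F(x)\prod_{i<j}(x_i-x_j)^2\prod_jx_j^\nu e^{-x_j/t}. \tag{12}$$

Here $F(x)$ is the average of $\exp(2\operatorname{Re}\operatorname{tr}(A^*U\Sigma V^*)/t)$ over Haar unitary $U,V$, and $\Sigma$ is the rectangular diagonal matrix with entries $\sqrt{x_j}$. Differentiating this average gives $\mathbb E[b_j\mid x]=tx_j\partial_j\log F$.

With $H_\kappa$ denoting the product of the hook lengths, we have the classical expansion [14, Sec. 8]

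$$F(x)=\sum_\kappa\frac{s_\kappa(\alpha/t)\,s_\kappa(x/t)}{H_\kappa^2\,s_\kappa(1^{m_1})\,s_\kappa(1^{m_2})}.$$

Its terms define a joint distribution of $(\kappa,x)$, with marginal

$$\mathbb P\{\kappa\}=e^{-\sum_i\alpha_i/t}\,s_\kappa(\alpha/t)/H_\kappa, \tag{13}$$

under which $\mathbb E[b_j\mid x]=t\,\mathbb E[N_j\mid x]\ge0$. If $A$ has rank at most $k$, then $\kappa_{k+1}=0$ almost surely, and Lemma 1 gives the last claim.

Next, integrate (12) by parts along the vector field $\sum_{j>k}x_j\partial_j$. There are no boundary terms, since the density vanishes where two coordinates meet and the field is tangent to $\{x_{m_1}=0\}$. We obtain

$$r(\nu+1)+r(r-1)-2\,\mathbb ES+(B-f)/t=0.$$

This is (10), the complex degrees-of-freedom formula of [5].

Finally, the rows of a tableau below row $k$ contain only large letters, so $\sum_{j>k}\kappa_j\,s_\kappa(\alpha)\le\sum_{j>k}\alpha_j\partial_js_\kappa(\alpha)$. Summing over $\kappa$ and using that (13) has total mass one for every $\alpha$, we get $t\,\mathbb E\sum_{j>k}\kappa_j\le\sum_{j>k}\alpha_j$. Thus (7) gives $B\le t\,\mathbb ES+\sum_{j>k}\alpha_j$. Adding twice this inequality to (10) cancels $\mathbb ES$ and yields (11). □

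### B. Large Dimensions

We first show that $f^\circ$ approximates $\Phi$, even when only a few modes are discarded. The argument follows the smoothing and Poincaré approach used in [10].

**Lemma 3.** *For a regular sequence with real or complex noise, and any choice of $k=k(m_1)<m_1$, we have $\Phi(t)=f^\circ(t)+o_{\mathbb P}(r)$.*

*Proof.* Let $Q(s)\triangleq\sum_j(s-x_j)_+$ and $Q^\circ(s)\triangleq\int(s-x)_+\mathrm d\mu_t$. Then

$$\Phi=\max_s\,[rs-Q(s)],\qquad f^\circ=\max_s\,[rs-Q^\circ(s)]. \tag{14}$$

With probability tending to one, both maxima are attained in a fixed interval $[0,s_0]$.

Fix $\delta>0$ and a smooth $\varphi$ with $(-x)_+\le\varphi(x)\le(\delta-x)_+$ and bounded second derivative. Put $T_s\triangleq\sum_j\varphi(x_j-s)$. Below, $s$ ranges over a bounded set, and the constants $C$ may depend on $\delta$.

To compare the two types of noise, let the entries of $Z$ be Gaussian with $\mathbb E|Z_{ab}|^2=1$ and $\mathbb EZ_{ab}^2=\theta\in[0,1]$, and write $e_s(\theta)\triangleq\mathbb ET_s$. With $\partial_{ab}$ denoting the Wirtinger derivative in $\hat A_{ab}$, Gaussian interpolation gives

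$$e_s'(\theta)=t\operatorname{Re}\mathbb E\sum_{a,b}\partial_{ab}^2T_s=t\operatorname{Re}\mathbb E\sum_{i,j}\frac{\varphi'(x_i-s)-\varphi'(x_j-s)}{x_i-x_j}\sqrt{x_ix_j}\;\overline{\boldsymbol u_i^{\mathrm T}\boldsymbol u_j}\;\boldsymbol v_i^{\mathrm T}\boldsymbol v_j,$$

where the quotient is a derivative for $i=j$. The quotient times $\sqrt{x_ix_j}$ is bounded, and it vanishes unless $\min\{x_i,x_j\}\le s+\delta$. Also, $\sum_j|\boldsymbol u_i^{\mathrm T}\boldsymbol u_j||\boldsymbol v_i^{\mathrm T}\boldsymbol v_j|\le1$, and at most $T_{s+2\delta}/\delta$ eigenvalues lie below $s+\delta$. Hence $|e_s'|\le Ct\,e_{s+2\delta}$, and in particular $|e_s'|\le C$. Using the second bound at $s+2\delta$ in the first, we get

$$e_s(1)\le(1+Ct)\,e_{s+2\delta}(0)+Ct,$$

and likewise with $0$ and $1$ exchanged.

Since $\varphi'^2\le2\|\varphi''\|_\infty\varphi$, the Gaussian Poincaré inequality gives $\operatorname{Var}T_s\le Ct\,\mathbb ET_s$. Apply these bounds and (6) on a grid of mesh $\delta$, and recall that $t\to0$. With probability tending to one, for all $s\in[0,s_0]$,

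$$Q(s-4\delta)\le(1+\delta)Q^\circ(s)+\delta,\qquad Q^\circ(s-4\delta)\le(1+\delta)Q(s)+\delta.$$

At their respective maximizers in (14), $Q$ and $Q^\circ$ are at most $rs_0$. Therefore $|\Phi-f^\circ|\le(s_0+5)\delta r$, where $\delta$ is arbitrary. □

The next lemma is where the aspect ratio 5 arises.

**Lemma 4.** *Suppose that $A$ has rank at most $k$ and $m_2\ge5m_1$, and let $c\triangleq(m_2-5m_1)/(3\nu)$. Then $f^\circ(t)\ge\frac38rt\nu$, and $f^\circ(\epsilon^2t)\ge\epsilon^{1+c}f^\circ(t)$ for all $\epsilon\ge1$.*

*Proof.* Rescale so that $t\nu=4$. The measures $\mu\triangleq t\mu_t$ and $\mu^\perp\triangleq t\mu_t^\perp$ then have masses $a\triangleq tm_1$ and $q\triangleq tr$, with $q\le a\le1$ and $c=(1-a)/3$.

*Step 1: pointwise constraints.* At a point $x$ where $\mu$ has positive density, define

$$v\triangleq2x(1-\operatorname{Re}g)-4,\qquad u\triangleq v-4,\qquad\beta\triangleq\frac vx-1,\qquad y\triangleq-x\operatorname{Im}g.$$

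Then $\omega=u/2+iy$, and we put $R\triangleq|\omega|^2$. Taking imaginary parts in (5), before and after division by $1-g$, gives

$$t\sum_i|g_i|^2\Big(x+\frac{\alpha_i}{|1-g|^2}\Big)=1=tv\sum_i|g_i|^2.$$

Consequently $v\ge x$, that is, $\beta\ge0$. At least $r$ of the $g_i$ equal $1/\omega$, so $R\ge qv$. The Cauchy–Schwarz inequality gives $|g|^2\le a/v$. Since $xg=x-4-\omega$, we have $x^2|g|^2=(v-x)(4-x)+R$, and the last inequality becomes

$$4x\beta^2-x\beta u+(1+\beta)R\le ax. \tag{15}$$

Also, $x\le v\le2x+2\sqrt x-4$, so $x\ge(\sqrt5-1)^2>3/2$. The density of $\mu$ is at most $|g|/\pi<1$. Therefore

$$J\triangleq\int x\,\mathrm d\mu^\perp\ge\tfrac32q+\tfrac12q^2. \tag{16}$$

As $J=tf^\circ(t)$, this proves the first claim.

*Step 2: the limit of Lemma 2.* Consider the $L$-fold model, with noise variance $\tau=t/L$. For $\varphi\in C_c^\infty$, integrating (12) by parts along $\sum_jx_j\varphi(x_j)\partial_j$ and letting $L\to\infty$ gives

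$$\begin{aligned}\tau\,\mathbb E\sum_j\varphi(x_j)b_j&\to\int(x-4)\varphi\,\mathrm d\mu-\iint\frac{x\varphi(x)-x'\varphi(x')}{x-x'}\,\mu(\mathrm dx)\mu(\mathrm dx')\\&=\int x\beta\,\varphi\,\mathrm d\mu.\end{aligned} \tag{17}$$

This is a weak form of the optimal shrinkage formula of [15]. Since $|b_j|\le\|A\|_{\mathrm s}\sqrt{x_j}$ and $\mu$ has no atoms, we may approximate the indicator of $[0,x_*]$ by $\varphi$. Thus the gain $\Delta_L$ of the $L$-fold model satisfies

$$\tau\,\mathbb E\Delta_L\to\int x(1-2\beta)\,\mathrm d\mu^\perp. \tag{18}$$

Now let $\varphi\ge0$ be supported strictly to the left of $x_*$. With probability tending to one, the top $kL$ eigenvalues stay at a positive distance from its support. On this event we use $\mathbb E[b_j\mid x]\le\tau S_j$ in (17), and off it we use the bound on $|b_j|$. It follows that, $\mu^\perp$-almost everywhere,

$$v-x\le x\int\frac{(\mu-\mu^\perp)(\mathrm dx')}{x'-x}=\frac\zeta2-x\operatorname{Re}g,$$

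where $\zeta\triangleq2x\operatorname{Re}G(x+i0)$ and $G(z)\triangleq\int(z-x)^{-1}\mathrm d\mu^\perp$. By the definition of $v$, this says that $u\le\zeta$.

On the support of $\mu^\perp$ we have $xG(x+i0)=\zeta/2-iy$ almost everywhere. The density is bounded, so the boundary values of $G$ are attained in $L^p$ for $1<p<\infty$. Integrating $zG^2$, $z^2G^2$ and $z^2G^3$ around the support and taking residues at infinity, we obtain

$$\int\zeta\,\mathrm d\mu^\perp=q^2,\qquad\int x\zeta\,\mathrm d\mu^\perp=2qJ,\qquad\int\big(\tfrac34\zeta^2-y^2\big)\mathrm d\mu^\perp=q^3. \tag{19}$$

*Step 3: a lower bound on (18).* Let $P_x(s)\triangleq\frac34s^2+(4-x)s$. Since $x\beta=u+4-x$, we have $R-x\beta u=y^2-P_x(u)$. Combining (15) with the identity $2(1-2\beta)=1-4\beta^2+(1-2\beta)^2$ yields

$$2x(1-2\beta)\ge(1-a)x+\beta R+y^2-P_x(u)+x(1-2\beta)^2. \tag{20}$$

We claim that

$$P_x(u)\le P_x(\zeta)+x(1-2\beta)^2. \tag{21}$$

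As $\zeta\ge u$, this is clear if $P_x'(u)=u/2+x\beta$ is nonnegative. Otherwise $u<0$, and so $1<x\le v<4$. Then (15) gives

$$(|u|/2+x\beta)^2\le R+x\beta|u|+4x\beta^2\le x.$$

Hence $0<-P_x'(u)\le\sqrt x-2x\beta\le\sqrt x\,(1-2\beta)$. Since $P_x(u)-\min P_x=P_x'(u)^2/3$, the claim follows.

In addition,

$$\beta R\ge qx\beta(1+\beta)\ge qx\big[\tfrac34-(1-2\beta)\big].$$

Substituting this and (21) into (20), we get

$$(2+q)\,x(1-2\beta)\ge(1-a)x+\tfrac34qx+y^2-P_x(\zeta).$$

Integrating with (19) gives

$$(2+q)\int x(1-2\beta)\,\mathrm d\mu^\perp\ge(1-a)J+q\big[\tfrac{11}4J-q(4+q)\big]\ge(1-a)J,$$

where the last inequality follows from (16).

Since $2+q\le3$, (18) shows that $\lim_L\mathbb E\Delta_L/L\ge cf^\circ(t)$. By scale invariance, this holds for every $t>0$. Let $f_L$ denote the function $f$ of the $L$-fold model. Then $f_L/L\to f^\circ$, and (2) gives $(t^{-1/2}f_L)'=\frac12t^{-3/2}\,\mathbb E\Delta_L$. By (4) and dominated convergence, $t^{-1/2}f^\circ$ is locally absolutely continuous, with logarithmic derivative at least $c/(2t)$. Integrating from $t$ to $\epsilon^2t$ completes the proof. □

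## IV. Main Results

We begin with the non-asymptotic characterization. Since $\mathbb E\|\hat A-A\|_{\mathrm F}^2=m_1m_2/n$, it implies (1).

**Theorem 5.** *Suppose that the noise is complex and $A$ has rank $k$. Then*

1) *for all $n$,*
$$\frac Dn\Big(1-3\min\Big\{1,\frac hn\Big\}\Big)<\mathbb E\Delta\le\frac Dn, \tag{22}$$
*and in particular $\mathbb E\Delta>0$ whenever $n\ge3\|A^+\|_{\mathrm F}^2$;*

2) *for fixed $A$, there exists $c_A>0$ such that, as $n\to\infty$,*
$$\mathbb E\Delta=\frac Dn\Big(1-\frac{3h}n\Big)+O(e^{-c_An}).$$

*Proof.* We first determine $f$ as $t\to0$. Let $\mathcal G\triangleq\{9t\|Z\|_{\mathrm s}^2\le\alpha_k\}$, whose complement has probability exponentially small in $1/t$. The squared Vandermonde factor in (12) makes $\mathbb ES^2$ finite at $t=1$. Comparing the Gaussian densities of $\hat A$ then gives $\mathbb ES^2=O(t^{-m_1m_2})$ for $t\le1$. By the Cauchy–Schwarz inequality, events of exponentially small probability contribute exponentially little to $\mathbb ES$.

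On $\mathcal G$, we have $x_{k+1}\le x_k/4$ and $S/t\le C\|Z\|_{\mathrm s}^2$. Moreover, as $t\to0$ we have $x_i\to\alpha_i$ and $\Phi(t)/t\to\|U_\perp^*ZV_\perp\|_{\mathrm F}^2$, where $U_\perp,V_\perp$ are orthonormal bases of the null spaces of $A^*$ and $A$. The last quantity has mean $D$, so $\mathbb ES/t\to Dh$. Since $f(0)=0$ and $f'=D-2\,\mathbb ES$ by (10), we obtain

$$f(t)=Dt-Dht^2+o(t^2). \tag{23}$$

Next, define the slack in (11) by

$$W(t)\triangleq Dt-f-B=2t\,\mathbb E\Big[S-\sum_{j>k}N_j\Big].$$

It is positive by Lemma 1, because the empty partition has positive probability. Since $tf'=f-B$,

$$\frac{\mathrm d}{\mathrm dt}\,\frac{f(t)-Dt}{t^2}=\frac{W(t)}{t^3}.$$

Thus the local expansion (23) becomes a bound at every noise level:

$$f(t)=Dt(1-ht)+t^2\int_0^t\frac{W(s)}{s^3}\,\mathrm ds,\qquad\mathbb E\Delta=3f-2Dt+2W. \tag{24}$$

The lower bound in (22) follows from $f\ge\max\{0,Dt(1-ht)\}$ and $W>0$. The upper bound follows from $f-2B\le f+B\le Dt$.

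For the second part, by (24) it suffices to show that $W$ is exponentially small. We have $H_\kappa\ge\prod_i\kappa_i!$, and $s_\kappa(\alpha)$ is a sum of at most $(|\kappa|+1)^{k^2}$ nonzero monomials, each at most $\prod_i\alpha_i^{\kappa_i}$. Hence (13) is at most $(|\kappa|+1)^{k^2}$ times a product of Poisson probabilities with means $\alpha_i/t$. The event $\{\kappa_k<\alpha_k/(2t)\}$ therefore has exponentially small probability. Outside this event and on $\mathcal G$, the right side of (8) is exponentially small, since all the geometric ratios are at most $1/4$. □

**Remark 6.** *The lower bound in (22) fails for real noise. For $A=\operatorname{diag}(1,0)$ and $k=1$, we have $x_2=(R_1-R_2)^2/2$, where $R_1,R_2$ are the norms of independent $\mathcal N((2^{-1/2},0),tI_2)$ vectors. Hence $f=\operatorname{Var}R_1=t-t^2-2t^3+O(t^4)$, and $\mathbb E\Delta=t-3t^2-10t^3+O(t^4)$. The next two theorems hold for both types of noise.*

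We now show that truncation can indeed be harmful.

**Theorem 7.** *Let $k=m_1-1$, and let $A$ have rank $k$ with all nonzero singular values equal. Suppose that $m_1\to\infty$, $m_2/m_1\to\rho\in(1,\infty)$ and $n/h\to\xi\in(0,\infty)$. Then $n\Delta/D$ converges in probability and in mean to*

$$\Gamma(\xi)=\begin{cases}1-3/\xi,&\xi\ge1+\sqrt{\rho-1},\\[4pt]\dfrac{(1-w)(3\rho w^2-2w-1)}{2(\rho-1)w^2},&\text{otherwise},\end{cases}$$

*where $w\in(0,1)$ solves $w^{-2}=\rho+2\xi(1-w)$. In particular, if $\rho<5$ and $\xi_*\triangleq\frac13(\sqrt{1+3\rho}-1)^2$, then $\xi_*<3$ and*

1) *$p_n\to0$, if $\xi_*<\xi<3$;*

2) *$p_n\to1$, if $\xi<\xi_*$ or $\xi>3$.*

*Proof.* Rescale so that $t=1/m_1$. Then $\alpha_1\to\xi$ and $Dt\to\rho-1$. We may take $A$ diagonal with zero last row. Fix $s>0$, and let $Y$ consist of the first $k$ rows of $A+\sqrt{st}\,Z$.

Consider the limiting spectrum of $YY^*$. To the left of its support, $w\triangleq g/(g-1)\in(0,1)$ increases with $x$ and tends to $0$ as $x\to-\infty$. Equation (5) becomes

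$$x=\psi_s(w)\triangleq\xi(1-w)^2+s(1-w)(\rho-1/w).$$

The derivative $\psi_s'(w)=s(w^{-2}-\rho)-2\xi(1-w)$ is convex, infinite at $0$ and negative at $1$. It therefore has a unique zero $w_s\in(0,1)$, which is simple. The inverse of $\psi_s$ on $(0,w_s)$ continues $g$ as a real analytic function up to $\psi_s(w_s)$, where it is singular. Hence $\psi_s(w_s)$ is the left edge of the spectrum. The same description holds before passing to the limit, and it is continuous in the parameters. Lemma 3, applied to $Y$ with $r=1$, then shows that the least eigenvalue of $YY^*$ converges to this edge.

Let $\lambda_i$ be the eigenvalues of $YY^*$. Decompose the conjugate transpose of the last row into coordinates $z_i$ along the right singular vectors of $Y$ and a component $\boldsymbol z_\perp$ in the null space of $Y$. Then $\Phi(st)$ is the unique zero in $(0,\min_i\lambda_i)$ of the increasing function

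$$x\Big(1+\sum_i\frac{|z_i|^2}{\lambda_i-x}\Big)-\|\boldsymbol z_\perp\|^2.$$

The last row is independent of $Y$. For fixed $x=\psi_s(w)$ below the edge, this function therefore converges in probability to

$$x(1-g)-s(\rho-1)=(1-w)(\xi-s/w).$$

It follows that $\Phi(st)\to\Psi(s)\triangleq\psi_s(\min\{w_s,s/\xi\})$ in probability.

The function $\Psi$ is differentiable, because $\psi_s'(w_s)=0$ makes its two branches tangent where they meet. Applying (3) with $\epsilon$ on either side of $1$, and then letting $\epsilon\to1$, gives $\Delta\to2\Psi'(1)-\Psi(1)$ in probability. Convergence in mean follows from (4).

Now $1/\xi\le w_1$ if and only if $\xi\ge1+\sqrt{\rho-1}$. On this branch $\Psi(s)=s(\rho-1)(1-s/\xi)$, which gives the first formula for $\Gamma$. On the other branch $\Psi'(1)=(1-w_1)(\rho-1/w_1)$, and eliminating $\xi$ through $\psi_1'(w_1)=0$ gives the second.

Finally, $w_1$ decreases with $\xi$, and it equals the positive root of $3\rho w^2-2w-1$ exactly at $\xi=\xi_*$. If $\rho<5$, the common value of the two formulas at $\xi=1+\sqrt{\rho-1}<3$ is negative. Hence $\xi_*<1+\sqrt{\rho-1}$, and the stated signs follow. □

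Conversely, above aspect ratio 5, no choice of rank or signal makes truncation harmful in the limit.

**Theorem 8.** *Suppose that $m_1\to\infty$ and $m_2/m_1\to\rho\in(5,\infty)$. For arbitrary sequences of sample sizes $n$, ranks $k<m_1$, and matrices $A$ of rank at most $k$, we have*

$$\frac{n\Delta}D\ge\frac{\rho-5}{10(\rho-1)}-o_{\mathbb P}(1).$$

*In particular, $p_n\to1$ uniformly in $n$, $k$ and $A$.*

*Proof.* Rescale so that $t\nu=4$, and fix $\epsilon\in(1,2)$. There is a constant $C_0$ such that $2\sqrt t\|Z\|_{\mathrm s}\le C_0$ with probability tending to one, and we work on this event.

Since $A$ may be unbounded, we first cap its singular values at a large constant $K$. Suppose that $l$ of them exceed $K$. In the Hermitian dilation of the noisy matrix, shifted by any $\lambda\in[-2C_0,2C_0]$, consider the block belonging to these modes. It has $l$ eigenvalues of each sign, all of modulus at least $K-3C_0$. Its Schur complement thus differs from the remaining block by at most $C_0^2/(K-3C_0)$ in norm.

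By additivity of inertia, the $r$ smallest singular values lie within this distance of those of the noisy matrix with the $l$ corresponding rows and columns deleted. That matrix is unaffected by the capping. Hence capping changes $\Phi(t)$ and $\Phi(\epsilon^2t)$ by $O(r/K)$.

Now apply (3) to the original matrix, and Lemmas 3 and 4 to the capped one. With $C$ independent of $K$ and $\epsilon$, we obtain

$$(\epsilon-1)\frac\Delta r\ge\frac32\big(\epsilon^{1+c}-\epsilon\big)-C(\epsilon-1)^2-\frac CK-o_{\mathbb P}(1).$$

Letting $K\to\infty$ and then $\epsilon\downarrow1$ gives $\Delta/r\ge\frac32c-o_{\mathbb P}(1)$. Since $Dt=r(4+tr)\le5r$ and $c\to(\rho-5)/(3(\rho-1))$, the claim follows. □

**Remark 9.** *Theorem 7 shows that the condition $n\ge3h$ cannot be weakened to $n\ge\xi h$ for any $\xi<3$, and that the ratio 5 in Theorem 8 is optimal. Taking $\xi=1+\sqrt{\rho-1}$ and $\rho\downarrow1$ shows that the floor $-2D/n$ in (22) is optimal as well. Thus truncation can lose twice the amount $D/n$ that first-order analysis predicts it will save, although in this example both amounts are small relative to the total error. Theorem 8 is asymptotic, and we do not know whether $m_2\ge5m_1$ implies $\mathbb E\Delta>0$ in every finite dimension.*

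## V. Application to Channel State Estimation

In the MIMO model of [1, Sec. V-A] with white noise of unit variance, $A$ is the channel matrix and $\hat A$ is the mean of $n$ observations. Physical channels are only nearly low-rank. Following [1], we write $\sum_{j>k}\alpha_j=\eta^2\sigma_0^2$ for the energy of the small modes. The next result requires neither a spectral gap nor a small $\eta$.

**Corollary 10.** *For complex noise and any $A$ with $\alpha_k>0$, we have*

$$\mathbb E\|\hat A_k-A\|_{\mathrm F}^2\le\frac{k(m_1+m_2-k)}n+\frac{3Dh}{n^2}+4\eta^2\sigma_0^2.$$

*In particular, truncation lowers the mean square error whenever*

$$\frac{3h}n+\frac{4n\eta^2\sigma_0^2}D<1. \tag{25}$$

*Proof.* We first show that $f$ is nondecreasing in each $\alpha_i$. Realize the noise as a matrix Brownian motion in $t$. When started from distinct positive values, the singular values $\sigma_i=\sqrt{x_i}$ never collide or vanish, and they satisfy [16]

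$$\mathrm d\sigma_i=\frac{\mathrm dw_i}{\sqrt2}+\Big(\frac{2\nu+1}{4\sigma_i}+\sum_{j\ne i}\frac{\sigma_i}{\sigma_i^2-\sigma_j^2}\Big)\mathrm dt,$$

where the $w_i$ are independent standard Brownian motions. The drift of $\sigma_i$ is increasing in each $\sigma_j$, $j\ne i$. Therefore the difference of two solutions driven by the same $w_i$ solves a linear differential equation with nonnegative off-diagonal coefficients, and such an equation preserves nonnegativity. This proves the monotonicity for distinct positive $\alpha_i$, and the general case follows by continuity.

Comparing $A$ with its rank-$k$ truncation and using (24), we get $f\ge Dt(1-ht)$. Together with (11), this gives

$$\mathbb E\Delta=3f-2(f+B)\ge Dt(1-3ht)-4\eta^2\sigma_0^2,$$

which is equivalent to the claim. □

For example, (25) holds whenever $6h<n<D/(8\eta^2\sigma_0^2)$. The upper end of this range has the order $\eta^{-2}$ found in [1] and is set by the discarded modes; we have not optimized its constant. The lower end is set by the retained modes, and Theorem 7 shows that a restriction of this order is needed even when $\eta=0$.
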